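\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Id}{\mathrm{Id}}

\title{A short proof of collective stability for symmetrically coupled winner-take-all circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A winner-take-all (WTA) circuit selects among its inputs by means of strong positive feedback, and relies on shared inhibition to keep that feedback under control. Rutishauser, Douglas and Slotine (2011) gave bounds on the weights under which such circuits, alone or coupled in arbitrary numbers, are stable. We give a short, elementary proof of their result for single and symmetrically coupled circuits, on a larger range of weights. With constant inputs, every trajectory converges exponentially to an equilibrium. A single circuit with self-excitation above one and an input above threshold selects exactly one winner from almost every initial state. The proof differentiates the energy function of Seung, Richardson, Lagarias and Hopfield and then completes a square. We also show that the accompanying bound for unidirectional loops is false. We replace it by a smaller bound which, for equal time constants, guarantees bounded activity under bounded inputs.
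\end{abstract}

\section{Introduction}

Recurrent excitation allows a neural circuit to amplify weak signals, make decisions and hold them in memory. If its neurons do not saturate, the same excitation can make activity grow without limit. The WTA is the simplest circuit in which to study this tension. Several self-exciting units drive one inhibitory unit, which suppresses them all. States with two active competitors should be unstable, while the circuit as a whole should settle, even when it is wired to many others.

Hahnloser (1998) studied such circuits one linear region at a time, and showed that they can be multistable and that slow inhibition can make them oscillate. Rutishauser, Douglas and Slotine (2011), henceforth RDS, used contraction analysis to obtain explicit bounds for exponential convergence of a WTA and of networks of WTAs. These bounds have since served as design rules (Rutishauser, Slotine, \& Douglas, 2018). Their argument constructs a complex metric, classifies patterns of active units as contracting or diverging, inducts on the size of the circuit, and treats coupled circuits by synchronization. A difficulty for any such classification is that a trajectory might pass from one pattern to another forever.

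An energy function avoids this difficulty, and a suitable one exists. Seung, Richardson, Lagarias and Hopfield (1998) constructed a Lyapunov function for networks that are symmetric within the excitatory and inhibitory populations and antisymmetric between them. After a rescaling, symmetrically coupled WTAs have this form. The energy used below is theirs, as is the idea of using it to show that trajectories approach the set of equilibria. Retnaraj, Betteti, Bullo and Cort\'es (2026) recently obtained global exponential stability from a function like its kinetic part. Their diagonal stability hypothesis covers the soft WTA, but excludes self-excitation above one.

What we add is a short passage from the energy to exponential convergence in the multistable case. On each linear region the energy is close to a quadratic polynomial whose gradient is bounded by a multiple of the velocity. Completing the square then gives exponential decay, however often the region changes. This is an elementary instance of the \L ojasiewicz method, which Forti and Tesi (2006) applied to symmetric cellular neural networks. All the estimates we need are proved here.

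\section{Results}

Section 2.1 describes the network and states the theorem. Section 2.2 proves convergence, and Sections 2.3 and 2.4 identify the limits. Section 2.5, which is not needed for the theorem, deals with unidirectional connections.

\subsection{The WTA network and its couplings}

There are $n$ excitatory units with rates $x_i$, divided among any number of WTAs of any sizes. Unit $i$ belongs to WTA $k(i)$, and WTA $k$ has one inhibitory unit with rate $h_k$. With $f(s)=\max(0,s)$ and unit load, the dynamics are
\begin{align}
\tau_E\dot x_i+x_i&=f\Big(I_i+\alpha x_i+\sum_j\gamma_{ij}x_j-\beta_1h_{k(i)}-T\Big),\label{eq:exc}\\
\tau_I\dot h_k+h_k&=f\Big(\beta_2\sum_{j:\,k(j)=k}x_j-T\Big).\label{eq:inh}
\end{align}
The constants $\alpha,\beta_1,\beta_2,T,\tau_E,\tau_I$ are positive. The couplings $\gamma_{ij}=\gamma_{ji}\ge0$ vanish when $k(i)=k(j)$. We measure time in units of $\tau_E$ and put
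\[
b=\beta_1\beta_2,\qquad \rho=\tau_E/\tau_I,\qquad
\gamma=\max_i\sum_j\gamma_{ij},\qquad \lambda=1-\frac{\alpha+\gamma}{2}.
\]
A single WTA has $\gamma=0$. The vector field is globally Lipschitz, so solutions exist for all time. Rates that start nonnegative remain so, and we assume this throughout. Appendix A removes the assumption. A unit is \emph{active} if the argument of its $f$, called its net input, is positive. A \emph{winner} is an excitatory unit whose rate has a positive limit.

For $\rho=1$, the bounds of RDS are
\begin{equation}\label{eq:rds}
1<\alpha<2\sqrt b,\qquad \tfrac14<b<1,\qquad
b<\Big(1-\frac1\alpha\Big)\Big(\beta_1^2+\frac{\alpha^2}2\Big),\qquad
\gamma\le2\sqrt b-\alpha .
\end{equation}

\begin{theorem}\label{thm:main}
Let the inputs to \eqref{eq:exc}--\eqref{eq:inh} be constant, and suppose that
\begin{equation}\label{eq:bound}
\alpha+\gamma<1+\min(b,\rho).
\end{equation}
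\begin{enumerate}
\item[(a)] Every trajectory is bounded and converges exponentially to an equilibrium.
\item[(b)] A single WTA with $\alpha>1$ and $\max_iI_i>T$ has exactly one winner, for almost every initial state. If one of its units has strictly the largest input and no excitatory unit starts above it, that unit is the only winner.
\item[(c)] If $\alpha+\gamma<1$, the equilibrium is unique.
\item[(d)] In any network with $\alpha>1$, for almost every input vector and almost every initial state, each WTA has at most one winner. If also $\rho=1$ and $\alpha+\gamma<2\sqrt b$, these trajectories converge with asymptotic rate at least $\lambda$.
\end{enumerate}
\end{theorem}

In (a), the distance to the limit is $O(e^{-ct})$ for some $c>0$, with a prefactor that depends on the trajectory. In (d), this holds for every $c<\lambda$, and $\lambda$ is the contraction rate stated by RDS.

The bounds \eqref{eq:rds} imply \eqref{eq:bound}, since $2\sqrt b<1+b$ for $b<1$. For a single WTA with unequal time constants, RDS require $\alpha<1+2\sqrt{b\rho}-\rho$ and $b<\rho$. These also imply \eqref{eq:bound}, since $2\sqrt{b\rho}-\rho\le b$.

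\subsection{Energy analysis}

Write $p_+=f(p)$ and $p_-=f(-p)$ componentwise. In the variables $x$ and $y=\sqrt{\beta_1/\beta_2}\,h$, the network becomes
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x&=v, & v&=p_+-x, & p&=Ax-B^Ty+u,\\
\dot y&=\rho w, & w&=q_+-y, & q&=Bx-\theta .
\end{aligned}
\end{equation}
Here $A=\alpha\,\Id+(\gamma_{ij})$, $u_i=I_i-T$ and $\theta_k=\sqrt{\beta_1/\beta_2}\,T$. The entry $B_{ki}$ is $\sqrt b$ if $k=k(i)$ and zero otherwise. We write $z=(x,y)$. Norms are Euclidean, and $c,C$ denote positive constants that may change from line to line.

\begin{proposition}\label{prop:conv}
Let $A$ be symmetric with largest eigenvalue $a<1+\rho$, let $B$ have nonnegative entries, and suppose that
\begin{equation}\label{eq:copos}
\ip{x}{Ax}<|x|^2+|Bx|^2\qquad\text{for all nonzero }x\ge0 .
\end{equation}
Then, for any constant $u$ and $\theta$, every nonnegative solution of \eqref{eq:sys} converges exponentially to an equilibrium.
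\end{proposition}

For the WTA network, $\|A\|\le\alpha+\gamma$ by the row sums, and $|Bx|^2\ge b|x|^2$ for $x\ge0$. So \eqref{eq:bound} gives both hypotheses, and the proposition proves Theorem~\ref{thm:main}(a).

\begin{proof}
\emph{Step 1: the energy decreases} (Seung et al., 1998). Since $p-x=v-p_-$ and $\ip{p_+}{p_-}=0$, we may write
\begin{align*}
D_x&:=\ip{p-x}{v}=|v|^2+\ip{x}{p_-},\\
K_x&:=\tfrac12|p_+|^2-\ip{x}{p}+\tfrac12|x|^2=\tfrac12|v|^2+\ip{x}{p_-}.
\end{align*}
Each of $|v|^2$, $\ip{x}{p_-}$ and $K_x$ lies between $0$ and $D_x$. Define $D_y$ and $K_y$ in the same way from $y,q,w$, and put $D=D_x+D_y$. Let
\[
E(x)=\tfrac12\ip{x}{x-Ax}-\ip{u}{x}+\tfrac12|q_+|^2,
\qquad\text{so that}\qquad \nabla E=x-p+B^Tw .
\]
The function $\frac12|p_+|^2$ is continuously differentiable with gradient $p_+$, so the chain rule gives
\begin{align*}
\dot K_x&=\ip{v}{Av}-\rho\ip{Bv}{w}-D_x,\\
\dot K_y&=\ip{Bv}{w}-\rho D_y,\\
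\dot E&=\ip{Bv}{w}-D_x .
\end{align*}
Choose $r$ with $\max(0,a-1)<r<\rho$, and set $L=K_x+(\rho-r)K_y+rE$. The terms $\ip{Bv}{w}$ cancel, and for some $\varepsilon>0$,
\begin{equation}\label{eq:diss}
\dot L=\ip{v}{Av}-(1+r)D_x-\rho(\rho-r)D_y\le-\varepsilon D .
\end{equation}
For $x\ge0$ we have $|q_+|\ge|Bx|-|\theta|$. By \eqref{eq:copos} and compactness of the nonnegative part of the unit sphere, $E\ge c|x|^2-C$. Hence $L$ decreases to a finite limit $L_\infty$.

\emph{Step 2: completing the square.} Fix a set $\sigma$ of units, and consider the states whose active set is $\sigma$. At these states $E-\ip{x}{p_-}$ equals
\[
Q(z)=\tfrac12\ip{x}{x-Ax}-\ip{u}{x}+\tfrac12\sum_{k\in\sigma}q_k^2+\sum_{i\notin\sigma}x_ip_i ,
\]
a polynomial of degree at most two. Here $k$ runs over inhibitory units and $i$ over excitatory ones. Since $x-p-p_-=-v$, and $x_i=-v_i$ for $i\notin\sigma$, its differential at these states is
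\[
dQ=\ip{\nabla E-p_-}{dx}+\sum_{i\notin\sigma}x_i\,dp_i
=\ip{B^Tw-v}{dx}-\sum_{i\notin\sigma}v_i\,dp_i .
\]
Thus $|\nabla Q|^2\le CD$ and $|L-rQ|\le CD$ there.

In suitable orthonormal coordinates, $Q=\text{const}+\sum_j(\frac12\kappa_js_j^2+g_js_j)$. If $\kappa_j=0\ne g_j$ for some $j$, then $|\nabla Q|\ge|g_j|$ everywhere, so $D\ge c$ at these states. Otherwise, completing the square gives $Q=\text{const}+\sum_{\kappa_j\ne0}(\partial_jQ)^2/(2\kappa_j)$. In both cases there is a number $\ell_\sigma$ such that
\begin{equation}\label{eq:loj}
\min(1,|L-\ell_\sigma|)\le CD\qquad\text{whenever the active set is }\sigma .
\end{equation}

\emph{Step 3: convergence.} For large $t$, we have $L-L_\infty\le\min(1,|L-\ell_\sigma|)$ for each of the finitely many $\sigma$. Indeed, the two sides are eventually equal if $\ell_\sigma=L_\infty$, and otherwise only the left side tends to zero. By \eqref{eq:loj} and \eqref{eq:diss}, eventually $L-L_\infty\le-C\dot L$, so $L-L_\infty$ decays exponentially. By Cauchy--Schwarz,
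\[
\Big(\int_t^{t+1}|\dot z|\Big)^2\le C\int_t^{t+1}D\le C\,(L(t)-L_\infty).
\]
Summing over consecutive unit intervals shows that $z$ converges exponentially. The vector field is continuous, so it vanishes at the limit.
\end{proof}

\subsection{Stability of a single WTA of any size}

We use the following standard observation.
\begin{quote}
$(*)$ For a fixed affine hyperplane $H$, the initial states whose trajectories eventually stay in $H$ form a set of measure zero.
\end{quote}
Indeed, each such state lies in the image of $H$ under the flow for time $-N$, for some integer $N$. These countably many maps are Lipschitz, and so send null sets to null sets.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
There is at least one winner, because an equilibrium with $x=0$ would have $h=0$ and hence $f(I_i-T)=0$ for all $i$. If $i\ne j$ are both winners, both are eventually active. From then on their common inhibition cancels in
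\begin{equation}\label{eq:diff}
d:=\dot x_i-\dot x_j=(\alpha-1)(x_i-x_j)+I_i-I_j,
\end{equation}
so $\dot d=(\alpha-1)d$. Since $d$ is bounded and $\alpha>1$, it is zero. The trajectory thus stays in a hyperplane depending only on $i$ and $j$, and $(*)$ applies.

Now let $I_i>I_j$ and $x_i(0)\ge x_j(0)$. The difference $\delta=x_i-x_j$ satisfies $p_i-p_j\ge\alpha\delta$, so $\dot\delta\ge-(1+\alpha)|\delta|$ and $\delta$ stays nonnegative. If $j$ were a winner, $i$ would be one too, and \eqref{eq:diff} would give $d>0$. We have just seen that this is impossible.
\end{proof}

\subsubsection{Soft WTA}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
This argument allows any number of WTAs. Let $(\delta x,\delta y)$ be the difference of two equilibria. Summing $(f(s)-f(s'))^2\le(f(s)-f(s'))(s-s')$ over all units gives
\[
|\delta x|^2+|\delta y|^2\le\ip{\delta x}{A\,\delta x-B^T\delta y}+\ip{\delta y}{B\,\delta x}
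\le(\alpha+\gamma)|\delta x|^2 .
\]
Hence $\delta x=0$ and $\delta y=0$.
\end{proof}

\subsubsection{Bump of activity}

RDS also consider a WTA with $\rho=1$ and two excitatory units, with self-excitation $\alpha_1$ and mutual excitation $\alpha_2>0$. Their bounds are $\alpha_1+\alpha_2<\min(2,\sqrt{8b})$ and $\alpha_1-\alpha_2<1$. Here $a=\alpha_1+\alpha_2<2$. The eigenvalues of $\Id-A+B^TB$ are $1-\alpha_1+\alpha_2$ and $1+2b-\alpha_1-\alpha_2$. Both are positive, since $\sqrt{8b}\le1+2b$. Proposition~\ref{prop:conv} therefore gives exponential convergence in this case as well.

\subsection{Stability of bidirectionally coupled WTAs}

Convergence of coupled WTAs was established in Section 2.2. It remains to find their winners and their rate.

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
At an equilibrium $x=p_+$ and $y=(Bp_+-\theta)_+$, so
\[
u=p-Ap_++B^T(Bp_+-\theta)_+ .
\]
The right side is a Lipschitz function of $p\in\mathbb R^n$. Since $\theta_k>0$, the vectors $p$ with some $p_i=0$ or some $(Bp_+)_k=\theta_k$ lie in finitely many hyperplanes. So for almost every $u$, no equilibrium has a unit with zero net input. Fix such a $u$.

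Each trajectory then eventually keeps the active set $\sigma$ of its limit, and obeys one of finitely many affine equations $\dot z=Jz+g$. Let $A_\sigma,B_\sigma$ be the submatrices on the active units. The inactive units contribute eigenvalues $-1$ or $-\rho$. Eliminating the inhibitory coordinates shows that $s\notin\{-1,-\rho\}$ is an eigenvalue of $J$ exactly when
\[
M(s)=(s+1)\Id-A_\sigma+\frac{\rho}{s+\rho}B_\sigma^TB_\sigma
\]
is singular.

Suppose that some WTA has two winners $i,j$, or has a winner $i$ and an inactive inhibitory unit. Take $e=e_i-e_j$ or $e=e_i$ respectively, where $e_i$ is a coordinate vector. Then $B_\sigma e=0$, so $\ip{e}{M(0)e}=(1-\alpha)|e|^2<0$. The symmetric matrix $M(s)$ is positive definite for large $s$, and hence singular for some $s>0$. If $\psi$ is a real left eigenvector of $J$ for $s$, then $d=\ip{\psi}{Jz+g}=s\ip{\psi}{z}+\ip{\psi}{g}$ satisfies $\dot d=sd$. As before $d=0$, and by $(*)$ this happens only for a null set of initial states.

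For all other trajectories each WTA has at most one winner, and $B_\sigma^TB_\sigma=b\,\Id$. If $\rho=1$, the eigenvalues of $J$ other than $-1$ solve $(s+1)^2-a'(s+1)+b=0$ for some eigenvalue $a'$ of $A_\sigma$. When $|a'|\le\alpha+\gamma<2\sqrt b$, their real part is $a'/2-1\le-\lambda$.
\end{proof}

\subsection{Stability of unidirectionally coupled WTAs}

Let $\rho=1$, and add connections $\Phi$ that need not be symmetric, so that $p=(A+\Phi)x-B^Ty+u$. RDS join three WTAs by a loop of such connections with weight $\phi$, and state that $\phi<\lambda$ preserves stability. This bound is false.

\subsubsection{Counterexample}

Take $\beta_1=3$, $\beta_2=0.3$, $\alpha=1.88$, $\gamma=0.01$ and $\phi=0.05$, with any constant inputs and thresholds. All of \eqref{eq:rds} holds strictly, and $\phi<\lambda=0.055$. In the loop of RDS (their Figure 2D), the second excitatory units of the three WTAs are coupled by
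\[
S=\begin{pmatrix}0&\gamma&\phi\\ \gamma&0&0\\ 0&\phi&0\end{pmatrix},
\]
and send no excitation to the first units. While the first units are at zero and the other six units are active, the latter obey
\[
\dot X+X=(\alpha\,\Id+S)X-\sqrt b\,Y+u,\qquad \dot Y+Y=\sqrt b\,X-\theta .
\]
The eigenvalues of $S$ are $s/100$, where $s^3-s=25$. None equals $1+b-\alpha=0.02$, so this linear system has a constant solution $(X_0,Y_0)$. One eigenvalue $\kappa$ exceeds $0.03$, and has the positive eigenvector $e=(1,\gamma/\kappa,\gamma\phi/\kappa^2)$. As $\alpha+\kappa>1+b$, the equation $\nu^2-(\alpha+\kappa)\nu+b=0$ has a root $\nu>1$. Then
\[
(X,Y)=(X_0,Y_0)+R\exp((\nu-1)t)\,\big(e,\sqrt b\,e/\nu\big)
\]
is also a solution. For large $R$ and all $t\ge0$, these six units have positive rates and net inputs, while inhibition holds the first units at zero. This is an unbounded trajectory of the full network.

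\subsubsection{A valid bound}

\begin{proposition}\label{prop:phi}
Let $\rho=1$, $\alpha+\gamma\le2\sqrt b<2$ and $\|\Phi\|<\lambda^2$. Then every nonnegative trajectory is bounded, for all bounded measurable inputs $I_i(t)$.
\end{proposition}

The condition on $\Phi$ holds, whatever the size of the network, if all its absolute row and column sums are less than $\lambda^2$.

\begin{proof}
First let $u=0$ and $\theta=0$. Then $\dot y+y=Bx$, and so $\dot p+p=(A+\Phi)p_+-B^TBx$. Put $\mu=1-\lambda$, $\xi=\dot x+\lambda x=p_+-\mu x$ and $P=\mu^2\Id-\mu A+B^TB$. Since $\|A\|\le2\mu$, we have $\ip{x}{Px}\ge(b-\mu^2)|x|^2\ge0$ for $x\ge0$. As in Step 1,
\[
V:=\tfrac12|p_+|^2-\mu\ip{x}{p}+\tfrac12\mu^2|x|^2+\tfrac12\ip{x}{Px}\ge\tfrac12|\xi|^2,
\qquad \ip{\xi}{p-\mu x}\ge|\xi|^2 .
\]
The function $V$ is homogeneous of degree two in $(x,p)$, so Euler's identity gives
\begin{align*}
\dot V+2\lambda V&=\ip{\xi}{\dot p+\lambda p}+\ip{\mu^2x+Px-\mu p}{\xi}\\
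&=\ip{\xi}{A\xi}-2\mu\ip{\xi}{p-\mu x}+\ip{\xi}{\Phi p_+}
\le\ip{\xi}{\Phi(\xi+\mu x)} .
\end{align*}
Choose $\eta$ with $\|\Phi\|<\eta<\lambda^2$, and put $R=\sqrt{2V}\ge|\xi|$ and $U=V+\frac12\eta\mu|x|^2$. Then
\[
\dot U\le-(\lambda-\eta)R^2+2\eta\mu R|x|-\eta\mu\lambda|x|^2 .
\]
This quadratic form in $(R,|x|)$ has negative diagonal entries and determinant $\eta\mu(\lambda^2-\eta)>0$. Hence $\dot U\le-cU$, and $|x(t)|\le Ce^{-ct}|z(0)|$. A bound of the same form follows for $y$. So there is a $t_0>0$ with $|z(t_0)|\le\frac12|z(0)|$ for all nonnegative initial states.

Restoring the inputs and thresholds changes the Lipschitz vector field by a bounded amount. By Gronwall's inequality, this changes a solution by at most $C$ over any interval of length $t_0$. Thus $|z(t+t_0)|\le\frac12|z(t)|+C$ for all $t\ge0$, and $z$ is bounded.
\end{proof}

No larger function of $\lambda$ can replace $\lambda^2$ for general $\Phi$. To see this, take $\gamma=0$ and $\alpha=2\sqrt b$, so that $1+b-\alpha=\lambda^2$. If $S$ is a directed three-cycle of weight $\phi>\lambda^2$, the construction above gives an unbounded trajectory with $\kappa=\phi$.

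\section{Discussion}

The convergence proof needs no contraction metric, no test of which active sets are stable, no induction on the number of units and no synchronization argument. Nor does it invoke the tools that would ordinarily follow the energy of Seung et al.\ (1998). Completing a square takes the place of both the invariance principle and a general \L ojasiewicz theorem, and the scalar equation \eqref{eq:diff} takes the place of the stable manifold theorem. Infinitely many switches and non-isolated equilibria require no separate treatment.

The proof also separates the roles of the parameters. The condition $\alpha+\gamma<1+\rho$ says that inhibition is fast enough for the energy to decrease. The condition $\alpha+\gamma<1+b$ says that it is strong enough to bound the energy from below. The condition $\alpha>1$ makes ties unstable. The bound $2\sqrt b$ enters Theorem~\ref{thm:main} only through the explicit rate, and the third inequality of \eqref{eq:rds} is not needed.

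Three further statements of RDS fail as written: the bound $\phi<\lambda$, the claim that the input alone determines the winner, and global synchronization of coupled WTAs. Section 2.5 refutes the first and Appendix B the other two. For unidirectional loops we have proved only boundedness, under a condition that excludes the value $\phi=0.3$ used in their simulations. We leave open the question of when such networks converge.

\section{Appendix}

\subsection{Appendix A: Negative initial values}

Proposition~\ref{prop:conv} holds for all real initial states. Replace $x$ by $x+e^{-t}x(0)_-$ and $y$ by $y+e^{-\rho t}y(0)_-$. The new variables are nonnegative, and satisfy \eqref{eq:sys} with an error $O(e^{-\omega t})$, where $\omega=\min(1,\rho)$. Evaluate $L$ and $D$ at the new state $z$. Since $E$ controls $x$ and $K_y\ge\frac12|q_+-y|^2$, we have $L\ge c|z|^2-C$. Also $|\nabla L|\le C(1+|z|)$, so
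\[
\dot L\le-\varepsilon D+C(1+|z|)e^{-\omega t}.
\]
Gronwall's inequality now bounds $L$, and hence $z$. For large $C_1$, the functions $\tilde L=L+C_1e^{-\omega t}$ and $\tilde D=D+e^{-\omega t}$ satisfy $d\tilde L/dt\le-\varepsilon\tilde D$, inequality \eqref{eq:loj}, and $|\dot z|^2\le C\tilde D$. Step 3 applies to them unchanged. Sections 2.3 and 2.4 do not use the sign of the initial state, so all of Theorem~\ref{thm:main} extends.

\subsection{Appendix B: Dependence on the initial state}

Take the single WTA simulated by RDS, with $\alpha=1.3$, $\beta_1=2$, $\beta_2=0.25$, $\rho=1$, $T=0$ and $I=(2,1.8)$. It has equilibria with $x=(10,0)$ and $x=(0,9)$, at which the losing unit has net input $-3.2$ and $-2.5$ respectively. Both are stable, because the Jacobian on the active units has trace $-0.7$ and determinant $0.2$. So the weaker input can win.

Now couple corresponding units of two copies with $\gamma=0.1<2\sqrt b-\alpha$, and place one copy at each equilibrium. The losing units have net inputs $-2.3$ and $-1.5$, so this state is again a stable equilibrium. The copies receive identical inputs but do not synchronize. Both examples persist for small $T>0$.

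\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}}
\item Forti, M., \& Tesi, A. (2006). The \L ojasiewicz exponent at an equilibrium point of a standard CNN is 1/2. \emph{International Journal of Bifurcation and Chaos, 16}, 2191--2205.
\item Hahnloser, R. L. T. (1998). On the piecewise analysis of networks of linear threshold neurons. \emph{Neural Networks, 11}, 691--697.
\item Retnaraj, W., Betteti, S., Bullo, F., \& Cort\'es, J. (2026). Global stability certificates for asymmetric firing-rate networks. arXiv:2612.15707.
\item Rutishauser, U., Douglas, R. J., \& Slotine, J.-J. (2011). Collective stability of networks of winner-take-all circuits. \emph{Neural Computation, 23}, 735--773. arXiv:1105.3106.
\item Rutishauser, U., Slotine, J.-J., \& Douglas, R. J. (2018). Solving constraint-satisfaction problems with distributed neocortical-like neuronal networks. \emph{Neural Computation, 30}. arXiv:1801.04515.
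\item Seung, H. S., Richardson, T. J., Lagarias, J. C., \& Hopfield, J. J. (1998). Minimax and Hamiltonian dynamics of excitatory-inhibitory networks. \emph{Advances in Neural Information Processing Systems, 10}, 329--335.
\end{list}

\end{document}
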